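# Size-Independent ODE Approximation for Teams and Hierarchies of Learning Automata

Claude

*Autonomous unpublished manuscript*

***Abstract*— Thathachar and Phansalkar showed that a fixed feedforward network of learning automata using the $L_{R-I}$ algorithm converges weakly to the solution of an Ordinary Differential Equation (ODE) as the learning parameter $b$ tends to zero. We prove that this approximation holds uniformly over all such networks. We assume finite action sets, a common learning parameter, a stationary environment and one shared reinforcement signal in $[0,1]$. For the expectation of any given $[0,1]$-valued function of the joint action, such as the reward, the largest error up to ODE time $T$ has root mean square at most $Ce^{5T}\sqrt b$. The constant $C$ does not depend on the number $N$ of automata, their numbers of actions, the architecture or the initial state. All $N$ action probability vectors are approximated simultaneously at the cost of a factor $\sqrt{\log 2N}$. For a binary signal, the resulting lower bound on the expected reward remains valid for all later time. Examples show that the order $\sqrt b$ and the order $\log(1/b)$ of the time horizon are optimal, and that a shared signal is needed.**

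## I. Introduction

A network of learning automata learns by trial. Every automaton picks an action at random, the environment returns one number, and each automaton that took part reinforces its own choice [2]. Thathachar and Phansalkar [1] studied feedforward networks whose units are hierarchies of teams using the Linear Reward-Inaction ($L_{R-I}$) algorithm. Their Theorem 1 states that, for a fixed network, the interpolated state $P^b(\cdot)$ converges weakly to the solution $z(\cdot)$ of an ODE as $b\to0$. Similar limits for games appear in [5], [6].

That theorem does not say how small $b$ must be for a large network. Classical refinements give errors of order $\sqrt b$, with constants depending on the model [3], [4]. This dependence is serious. With $N$ automata, the Euclidean distance between $P^b(t)$ and $z(t)$ can be of order $\sqrt{Nb}$, so an argument that makes this distance small needs $b\ll1/N$.

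We show that the performance of the network follows the ODE with no relation between $b$ and $N$. Let $h$ be a $[0,1]$-valued function of the joint action, and let $h(p)$ be its expectation in state $p$. For the model of [1] with a common learning parameter, we prove

$$\Big(E\sup_{t\le T}\big|h(P^b(t))-h(z(t))\big|^2\Big)^{1/2}\le Ce^{5T}\sqrt b$$

with an absolute constant $C$. The algorithm is unchanged, and no lower bound on the initial probabilities is required.

Some other results on many cooperating learners are free of $N$. Cen, Chen and Chi [7] obtain such a rate for a regularized natural policy gradient method in identical-interest games, but their agents observe exact expected payoffs. Yang and Liu [8] obtain a variance independent of $N$ by changing the gradient estimator. Stationarity of softmax learners sharing a sampled reward is studied in [9]. Closest in technique is the work of Livnat, Papadimitriou, Rubinstein, Valiant and Wan [10] on a model of evolution. They control sampling noise by expanding fitness orthogonally under the current product distribution, and they compare its variance with the expected gain. We use both ideas. Their theorem needs selection weaker than the reciprocal of the number of loci. To our knowledge, no earlier ODE approximation for $L_{R-I}$ is uniform in $N$, even for a single team.

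Our proof splits the error into two parts. The sampling noise is large, but a given bounded function hardly detects it. The error in the drift is small in the metric of Shahshahani [12]. The two are separated by an auxiliary process whose drift is taken from the ODE, a device borrowed from propagation of chaos [13].

Section II describes the model, and Section III proves the three theorems. Section IV gives an application and shows the limits of the results. Section V concludes. Two longer calculations are in the Appendix.

## II. Reinforcement Learning Model

### A. Environment

At instant $k$ the environment draws a random element $\omega(k)$, independently of the past and with a fixed distribution. It contains the context vector and the randomness used to generate the Scalar Reinforcement Signal (SRS). Its distribution is otherwise arbitrary.

### B. Structure of the Network

Automaton $i$, $1\le i\le N$, has a finite action set $A_i$ and an action probability vector $p_i=(p_{ij})_{j\in A_i}$. We call $p=(p_1,\dots,p_N)$ a *state* and put $A=\prod_iA_i$.

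At each instant every automaton draws an action $\alpha_i$ from $p_i$, independently of the others and of $\omega$. The SRS is $r=r(\omega,\alpha)\in[0,1]$. Let $\chi_i=1$ if automaton $i$ is activated and $\chi_i=0$ otherwise. We assume two properties.

**(A1)** $\chi_i$ is a function of $\omega,\alpha_1,\dots,\alpha_{i-1}$.

**(A2)** If $\chi_i=0$, changing $\alpha_i$ does not change $r$.

Every network of [1] has these properties. Number the units in feedforward order and the automata within a unit by level. Automata off the activated path draw actions that are ignored. A *team* is the case $\chi_i\equiv1$.

For $h:A\to\mathbb R$, write $h(p)$ for the expectation of $h$ under the product distribution $p$. Write $\partial_{ij}h(p)$ for the same expectation with the action of automaton $i$ fixed at $j$. We call $h$ a *test function* if $0\le h\le1$. The main example is $f(a)=E\,r(\omega,a)$, for which $f(p)=E[r\mid p]$ is the objective of [1].

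### C. Learning Algorithm

For $0<b<1$ and a given state $p(0)$, the $L_{R-I}$ algorithm is

$$p_{ij}(k+1)=p_{ij}(k)+b\,r(k)\chi_i(k)\big(\mathbf 1\{\alpha_i(k)=j\}-p_{ij}(k)\big).\tag{1}$$

Put $P^b(t)=p(\lfloor t/b\rfloor)$. The ODE of [1] is

$$\frac{dz_{ij}}{dt}=s_{ij}(z):=z_{ij}\big(\partial_{ij}f(z)-f(z)\big),\qquad z(0)=p(0).\tag{2}$$

An action with initial probability zero keeps that probability under both (1) and (2). We delete such actions, so all states below have positive entries.

## III. Analysis

Throughout, $C$ denotes an absolute constant whose value may change. We write $\|X\|=(EX^2)^{1/2}$ for a random variable and $|\cdot|$ for the Euclidean norm. The history before the draws of instant $k$ is $\mathcal F_k$.

For arrays $v=(v_{ij})$ and $v'=(v'_{ij})$, and a state $q$, put

$$\langle v,v'\rangle_q=\sum_i\operatorname{Cov}_{q_i}(v_i,v_i'),\qquad |v|_q^2=\langle v,v\rangle_q .$$

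The *$q$-centered version* of $v$ is obtained by subtracting from each row $v_i$ its mean under $q_i$. A variance is at most the mean square about any constant. Hence, for fixed $v,p$ and a possibly random state $q$,

$$Eq\le\lambda p\ \text{ entrywise}\quad\Longrightarrow\quad E|v|_q^2\le\lambda|v|_p^2 .\tag{3}$$

We use the Hoeffding decomposition [11, Sec. 8.3]. Under a product distribution $q$, every $h:A\to\mathbb R$ is an orthogonal sum $\sum_Sh_S$ over $S\subseteq\{1,\dots,N\}$. The term $h_S$ depends only on $a_S=(a_i)_{i\in S}$ and is *$q$-centered*, meaning that it has mean zero in each of these variables. Put $W_d(h,q)=\sum_{|S|=d}E_qh_S^2$. Then

$$W_1(h,q)=|\partial h(q)|_q^2,\qquad \sum_{d\ge1}W_d(h,q)=\operatorname{Var}_qh,\tag{4}$$

and this variance is at most $1/4$ for a test function. Since the terms are centered, every state $q'$ satisfies

$$h(q')-h(q)=\sum_{S\ne\emptyset}\sum_{a_S}h_S(a_S)\prod_{i\in S}(q'_{ia_i}-q_{ia_i}).\tag{5}$$

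Finally, let $h^{ij}(a)=h(j,a_{-i})-\sum_{j'}q_{ij'}h(j',a_{-i})$. This function does not depend on $a_i$, and $h^{ij}(q')-\partial_{ij}h(q')$ does not depend on $j$. Its Hoeffding terms are $h_{S\cup\{i\}}(j,\cdot)$ for $i\notin S$. Therefore

$$\sum_{i,j}q_{ij}W_d(h^{ij},q)=(d+1)W_{d+1}(h,q).\tag{6}$$

The first lemma deals with the hierarchical structure. Write $\chi_S=\prod_{i\in S}\chi_i$.

*Lemma 1:* Let $\alpha$ be drawn from $p$. For each $S$ of size $d$, let $G_S$ be a $p$-centered function of $\alpha_S$. Then

1) $E\big(\sum_S\chi_SG_S\big)^2\le\sum_SEG_S^2$;
2) $E[r^d\chi_SG_S]=E[r^dG_S]$ for each $S$.

*Proof:* 1) We use induction on $d$, the case $d=0$ being trivial. Grouping the sets by their largest element writes the sum as $\sum_i\chi_iY_i$, where

$$Y_i=\sum_{S'\subseteq\{1,\dots,i-1\},\ |S'|=d-1}\chi_{S'}G_{S'\cup\{i\}} .$$

By (A1), $\chi_iY_i$ has mean zero given $\omega,\alpha_1,\dots,\alpha_{i-1}$. These terms are thus orthogonal, and the second moment is at most $\sum_iEY_i^2$. Now condition on $\alpha_i$ and apply the induction hypothesis to $Y_i$.

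2) Let $i\in S$, and let $S'$ consist of the smaller elements of $S$. By (A1) and (A2), $r^d\chi_{S'}(1-\chi_i)$ does not depend on $\alpha_i$. Its product with $G_S$ therefore has mean zero. This removes the factors $\chi_i$ one at a time, starting with the largest index. □

*Remark 1:* Let $p'$ be the result of one step of (1) from $p$. Part 2 gives $Ep'=p+bs(p)$, which is Lemma 1 of [1]. By (5),

$$h(p')-h(p)=\sum_{d\ge1}(br)^d\sum_{|S|=d}\chi_Sh_S(\alpha).\tag{7}$$

The $d$th term has norm at most $b^d\sqrt{W_d(h,p)}$ and mean $b^d\sum_{|S|=d}E[r^dh_S]$. For $d=1$ this mean is $b\Gamma_h(p)$, where $\Gamma_h(p)=\langle\partial f(p),\partial h(p)\rangle_p$. Along the ODE, $dh(z)/dt=\Gamma_h(z)$.

We next let the actions drawn from $p$ drive a second state, with the drift removed.

*Definition 1:* Let $p,q$ be states with $w_{ij}:=q_{ij}/p_{ij}\le M$, where $M\ge1$ and $\sigma:=2bM\le1/4$. Let $\gamma$ be the $q$-centered version of $\partial f(p)$. With $\alpha$ drawn from $p$, the *compensated step* is

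$$q'_{ij}=q_{ij}+br\chi_iw_{i\alpha_i}\big(\mathbf 1\{\alpha_i=j\}-q_{ij}\big)-bq_{ij}\gamma_{ij}.\tag{8}$$

*Lemma 2:* The array $q'$ is a state, $q'\ge\frac34q$, and $Eq'=q$. For every $h:A\to\mathbb R$,

$$h(q')-h(q)=\sum_{d\ge1}X_d,\qquad EX_1=0,\qquad \|X_d\|\le\sigma^d\sqrt{W_d(h,q)} .$$

If $h$ does not depend on $a_i$, the norm bound also holds conditionally on $\alpha_i=j$.

*Proof:* The rows of $q'$ sum to one. Since $|\gamma_{ij}|\le1$, we have $q'\ge(1-\sigma)q$. The function $w_{i\alpha_i}(\mathbf 1\{\alpha_i=j\}-q_{ij})$ is $p$-centered. By Lemma 1, the middle term of (8) therefore has mean $bq_{ij}\gamma_{ij}$, so $Eq'=q$.

Let $X_d$ be the part of (5) with $|S|=d$. Then $EX_1=0$. Expand each product in (5) using the two increments in (8). With $w_I=\prod_{i\in I}w_{i\alpha_i}$ and $\gamma_J(a)=\prod_{i\in J}\gamma_{ia_i}$, this gives

$$X_d=b^d\sum_{n=0}^d(-1)^{d-n}r^n\sum_{|I|=n}\chi_Iw_IH_I(\alpha_I),$$

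$$H_I(a_I)=\sum_{J\cap I=\emptyset,\ |J|=d-n}E_q[h_{I\cup J}\gamma_J\mid a_I].$$

By (3) and (4), $|\gamma|_q^2\le M$. Hence $\sum_{|J|=d-n}E_q\gamma_J^2\le M^{d-n}$, and the Cauchy–Schwarz inequality yields

$$\sum_{|I|=n}E_qH_I^2\le M^{d-n}\binom dnW_d(h,q).$$

Each $w_IH_I$ is $p$-centered, and $E_p(w_IH_I)^2\le M^nE_qH_I^2$. Part 1 of Lemma 1 and the bound $0\le r\le1$ now give

$$\|X_d\|\le b^dM^{d/2}\sum_{n=0}^d\binom dn^{1/2}\sqrt{W_d(h,q)}\le\sigma^d\sqrt{W_d(h,q)} .$$

If $h$ does not depend on $a_i$, no set containing $i$ contributes. Part 1 of Lemma 1 uses only independence and (A1), and both remain true when $\alpha_i$ is fixed. □

To compare two states we must compare their drifts as well as their values of $h$.

*Definition 2:* For a test function $h$ and a reference state $y$, put $c_i(q)=\sum_j(q_{ij}-y_{ij})\partial_{ij}h(y)$. The *discrepancy* $R=R_{h,y}\ge0$ is defined by

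$$\begin{aligned}R(q)^2={}&(h(q)-h(y))^2+\big(W_1(h,q)-W_1(h,y)\big)^2\\&+|\partial h(q)-\partial h(y)|_q^2+\sum_ic_i(q)^2 .\end{aligned}\tag{9}$$

*Lemma 3:* The compensated step satisfies $ER(q')^2\le(1+C\sigma^2)R(q)^2+C\sigma^2$.

*Proof:* See the Appendix. □

The velocity of a path of states can be written as $\dot q_{ij}=q_{ij}\psi_{ij}$, with $\psi$ $q$-centered. We call $|\psi|_q$ its *speed*. The Shahshahani distance $\rho(q,q')$ is the infimum of the lengths of the piecewise smooth paths joining $q$ and $q'$. By (4), the ODE has speed $|\partial f(z)|_z\le1/2$.

*Lemma 4:*

1) Along any path, $\big|\frac d{dt}\partial h(q)\big|_q\le|\psi|_q$ for every test function $h$.
2) For any two states, $|R(q)-R(q')|\le3\rho(q,q')$.
3) If each $q_i$ is proportional to a positive vector $\tilde q_i$, then
$$\rho(q,q')^2\le4\pi^2\sum_{i,j}\frac{(\tilde q_{ij}-q'_{ij})^2}{q'_{ij}}.$$

*Proof:* 1) For any real function $h_0$ on $A$,

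$$\Big(\frac{d}{dt}h_0(q)\Big)^2=\langle\partial h_0(q),\psi\rangle_q^2\le W_1(h_0,q)|\psi|_q^2 .$$

Apply this to the functions $h^{ij}$, formed at the current point and then held fixed. Sum with weights $q_{ij}$. By (6), the result is at most $2W_2(h,q)|\psi|_q^2\le|\psi|_q^2$.

2) The same inequality shows that $h(q)$ is $\frac12$-Lipschitz. So is the vector $(c_i(q))_i$, because $\dot c_i^2\le\frac14\sum_jq_{ij}\psi_{ij}^2$.

For a fixed array $v$ with entries in $[0,1]$, put $\Psi(q)=|\partial h(q)-v|_q^2$. Let $g$ be the $q$-centered version of $\partial h(q)-v$, so that $|g_{ij}|\le2$. By part 1,

$$|\dot\Psi|=\Big|\sum_{i,j}q_{ij}\psi_{ij}g_{ij}^2+2\big\langle g,\tfrac d{dt}\partial h(q)\big\rangle_q\Big|\le4\sqrt\Psi\,|\psi|_q .$$

Thus $\sqrt\Psi$ is $2$-Lipschitz. For $v=0$ we have $\Psi=W_1(h,\cdot)\le1/4$, so $W_1(h,\cdot)$ is also $2$-Lipschitz. The claim follows from $\frac14+4+4+\frac14<9$.

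3) The map $q_i\mapsto2\sqrt{q_i}$ takes each simplex into a sphere and turns speed into Euclidean speed. Move all the rows along great circles at constant speeds. An arc is at most $\pi/2$ times its chord, so $\rho(q,q')^2\le\pi^2\sum_i|\sqrt{q_i}-\sqrt{q_i'}|^2$. Normalizing $\sqrt{\tilde q_i}$ at most doubles its distance from the unit vector $\sqrt{q_i'}$. Finally, $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/x'$. □

We can now prove the central estimate. Let

$$D_k=\sup_h\big\|R_{h,z(kb)}(p(k))\big\|,$$

where the supremum is over test functions.

*Lemma 5:* If $be^{5Kb}\le1/8$, then $D_K\le Ce^{5Kb}\sqrt b$.

*Proof:* Put $T=Kb$ and $M=e^{2T}$. Then $\sigma=2bM\le1/4$ and $K\sigma^2=4Te^{4T}b\le1/2$. Since $|s_{ij}(p)|\le p_{ij}$, we have $z(t)\ge e^{-t}p(0)$ and

$$E[p(k)\mid\mathcal F_l]\le e^{(k-l)b}p(l),\qquad Ep(k)\le Mz(t)\tag{10}$$

for $l\le k\le K$ and $t\le T$.

For an array $\phi$, let the *tilt* $q\odot\phi$ be the state with rows proportional to $(q_{ij}e^{\phi_{ij}})_j$. If all $|\phi_{ij}|\le\tau$, then $q\odot\phi\le e^{2\tau}q$. The path $u\mapsto q\odot u\phi$ has speed $|\phi|_{q\odot u\phi}$. Define

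$$\phi(k)=\int_0^T\partial f(z(t))\,dt-b\sum_{l<k}\partial f(p(l)),\qquad q(k)=p(k)\odot\phi(k).$$

Then $q(k)$ is $\mathcal F_k$-measurable and $q(k)\le Mp(k)$ for $k\le K$. By (2), $q(0)=z(T)$. Fix a test function $h$ and put $R=R_{h,z(T)}$.

*Step 1: $R(q(K))$ is small.* Let $q'(k+1)$ be the compensated step from $(p(k),q(k))$, made with the actual draws of instant $k$. A direct calculation, given in the Appendix, shows that

$$\big\|\rho\big(q(k+1),q'(k+1)\big)\big\|\le\delta:=C(1+T)M^2b^{3/2}.\tag{11}$$

Put $u_k=\|R(q(k))\|$. Then $u_0=0$, and Lemmas 3 and 4 give

$$u_{k+1}\le\big((1+C\sigma^2)u_k^2+C\sigma^2\big)^{1/2}+3\delta .$$

By induction, using the triangle inequality in $\mathbb R^2$, we get $u_k\le(1+C\sigma^2)^{k/2}(\sigma\sqrt{Ck}+3k\delta)$. Hence

$$\|R(q(K))\|\le C\big(\sqrt Te^{2T}+T(1+T)e^{4T}\big)\sqrt b\le Ce^{5T}\sqrt b .\tag{12}$$

*Step 2: $q(K)$ is close to $p(K)$.* Write $\phi(K)=\sum_{l<K}\zeta_l$, where

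$$\zeta_l=\int_{lb}^{(l+1)b}\big[\partial f(z(t))-\partial f(p(l))\big]\,dt .$$

The array $\zeta_l$ is $\mathcal F_l$-measurable and has entries in $[-b,b]$. Pass from $p(K)$ to $q(K)$ by applying the tilts in the order $\zeta_{K-1},\dots,\zeta_0$. While $\zeta_l$ is being applied, the state is at most $e^{2(T-lb)}p(K)$. By (3),

$$\rho(p(K),q(K))\le\sum_{l<K}e^{T-lb}|\zeta_l|_{p(K)} .$$

Conditioning on $\mathcal F_l$ and using (3) and (10) gives

$$\big\||\zeta_l|_{p(K)}\big\|\le e^{(T-lb)/2}\big\||\zeta_l|_{p(l)}\big\| .$$

Part 1 of Lemma 4, together with (3) and (10), gives $\big\||\frac d{dt}\partial f(z(t))|_{p(l)}\big\|\le e^T$. Adding and subtracting $\partial f(z(lb))$ in the definition of $\zeta_l$, we obtain

$$\big\||\zeta_l|_{p(l)}\big\|\le bD_l+b^2e^T .$$

*Step 3: Combining the bounds.* By Lemma 4, $R(p(K))\le R(q(K))+3\rho(p(K),q(K))$. The terms $b^2e^T$ contribute at most $3Te^{5T/2}b$ to its norm. Thus, for an absolute constant $C_1$,

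$$D_K\le C_1e^{5Kb}\sqrt b+3b\sum_{l<K}e^{3(K-l)b/2}D_l .$$

The same inequality holds with any smaller index in place of $K$. Since $3b\sum_{n\ge1}e^{-7nb/2}\le6/7$, induction gives $D_K\le7C_1e^{5Kb}\sqrt b$. □

*Theorem 1:* There is an absolute constant $C$ such that, for every system of Section II, every initial state, every test function $h$, and all $b\in(0,1)$ and $T>0$,

$$\Big\|\sup_{t\le T}\big|h(P^b(t))-h(z(t))\big|\Big\|\le Ce^{5T}\sqrt b .$$

*Proof:* The left side is at most $1$, so we may assume $be^{5T}\le1/8$. Put $K=\lfloor T/b\rfloor$. By Remark 1, the increment of $h(p(k))$ has norm at most $b$, and its conditional mean is within $b^2$ of $b\Gamma_h(p(k))$. Hence, for $k\le K$,

$$\Big|h(p(k))-h(p(0))-b\sum_{l<k}\Gamma_h(p(l))-m(k)\Big|\le Tb,$$

where $m$ is a martingale. Doob's inequality gives $\|\max_{k\le K}|m(k)|\|\le2\sqrt{Tb}$.

By polarization,

$$2\Gamma_h(q)=4W_1\big(\tfrac{f+h}2,q\big)-W_1(f,q)-W_1(h,q).$$

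All three functions on the right are test functions, so $\|\Gamma_h(p(l))-\Gamma_h(z(lb))\|\le3D_l$. By Lemma 4, both $\Gamma_h(z(t))$ and $h(z(t))$ vary by at most $Cb$ on an interval of length $b$.

Now subtract the identity $h(z(kb))=h(p(0))+\int_0^{kb}\Gamma_h(z(t))\,dt$. The norm in the theorem is at most

$$2\sqrt{Tb}+C(1+T)b+3b\sum_{l<K}D_l ,$$

and Lemma 5 completes the proof. □

*Remark 2:* The choice $h(a)=\mathbf 1\{a_i=j\}$ recovers Theorem 1 of [1], now with a rate. Since $Eh(p(k))=Eh(\alpha(k))$, the law of the entire joint action $\alpha(k)$ is within $Ce^{5kb}\sqrt b$ of the product distribution $z(kb)$ in total variation. For fixed $c<1/10$, the bound tends to zero up to time $T=c\log(1/b)$, uniformly over all networks.

The next theorem controls all the automata at once.

*Theorem 2:* Under the conditions of Theorem 1,

$$\Big\|\sup_{t\le T}\max_{i\le N}|P_i^b(t)-z_i(t)|\Big\|\le Ce^{5T}\sqrt{b\log 2N}.$$

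*Proof:* Again assume $be^{5T}\le1/8$ and put $K=\lfloor T/b\rfloor$. For states $p,y$, let $g$ be the $p$-centered version of $\partial f(p)-\partial f(y)$. Take $c_i$ from Definition 2 with $h=f$. Then

$$s_{ij}(p)-s_{ij}(y)=(p_{ij}-y_{ij})\big(\partial_{ij}f(y)-f(y)\big)+p_{ij}\big(g_{ij}-c_i(p)\big).$$

Consequently

$$|s_i(p)-s_i(y)|\le|p_i-y_i|+2R_{f,y}(p).\tag{13}$$

The martingale $m_i(k)=p_i(k)-p_i(0)-b\sum_{l<k}s_i(p(l))$ has increments of length at most $2\sqrt2\,b$. We use Pinelis' inequality [14, Theorem 3.5]. It states that a Hilbert space martingale starting at zero, with $K$ increments of length at most $L$, has maximal length at least $u$ with probability at most $2\exp(-u^2/(2KL^2))$. A union bound and integration show that $B=\max_{i\le N,k\le K}|m_i(k)|$ satisfies

$$EB^2\le16Tb(1+\log2N).$$

Put $x_k=\max_i|p_i(k)-z_i(kb)|$ and $R_l=R_{f,z(lb)}(p(l))$. By (13) and Lemma 4, $s_i(z(t))$ varies by at most $4b$ on an interval of length $b$. Therefore

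$$x_k\le B+4Tb+b\sum_{l<k}(x_l+2R_l).$$

The discrete Gronwall inequality gives

$$\max_{k\le K}x_k\le e^T(B+4Tb)+2b\sum_{l<K}e^{T-lb}R_l .$$

Take norms and apply Lemma 5. Passing from grid points to all $t\le T$ adds at most $b$. □

The algorithm need not follow the ODE forever. For a binary SRS, however, it keeps the reward it has gained.

*Theorem 3:* Under the conditions of Theorem 1, put $\kappa=0$ if $r$ takes only the values $0$ and $1$, and $\kappa=1$ otherwise. Then

$$\Big\|\sup_{t\ge0}\big[f(z(\min(t,T)))-f(P^b(t))-\kappa bt\big]^+\Big\|\le Ce^{5T}\sqrt b .$$

If $\kappa=0$, then $f(p(k))$ also converges almost surely.

*Proof:* Let $\beta$ and $V$ be the conditional mean and variance of an increment of $U_k=f(p(k))+\kappa kb^2$. Write $W_d=W_d(f,p(k))$.

If $r$ is binary, then $r^d=r$, and Remark 1 gives

$$\beta=\sum_{d\ge1}b^dW_d,\qquad V\le\Big(\sum_{d\ge1}b^d\sqrt{W_d}\Big)^2\le\frac b{1-b}\,\beta .$$

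In particular, $f(p(k))$ is a bounded submartingale and converges.

For the inequality we may assume $b\le1/2$. For a general SRS, the Cauchy–Schwarz inequality gives $|\sum_{|S|=d}E[r^df_S]|\le1/4$. With $\kappa=1$, Remark 1 then yields

$$\beta\ge bW_1+b^2/2,\qquad V\le2b^2W_1+2b^4 .$$

In both cases $V\le2b\beta$.

We now use the Dubins–Savage inequality [15]. For $u,\lambda>0$, a martingale starting at zero ever reaches $u+\lambda\sum V$ with probability at most $1/(1+u\lambda)$, where $\sum V$ is its accumulated conditional variance. Apply this with $\lambda=1/(2b)$ to the martingale part of $U_K-U_k$, for $k\ge K=\lfloor T/b\rfloor$. The loss $L=\sup_{k\ge K}(U_K-U_k)$ satisfies

$$\operatorname{Prob}\{L>u\}\le2b/u .$$

Since $0\le L\le1$, we get $EL^2\le4b$. The supremum in the theorem is at most $L+\sup_{t\le T}|f(P^b(t))-f(z(t))|$, so Theorem 1 applies. □

*Remark 3:* For teams, monotonicity of the mean reward goes back to [16]. The comparison of variance with drift follows [10]. For a binary SRS and $T=\frac1{20}\log(1/b)$, Theorem 3 shows that the shortfall of $\lim_kf(p(k))$ below $f(z(T))$ has norm at most $Cb^{1/4}$. For a fixed network, its shortfall below $\lim_tf(z(t))$ therefore tends to zero in probability as $b\to0$. This holds from every initial state, without the assumption of isolated maxima made in [1].

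## IV. Examples for Large Teams

The first example shows that substantial learning can occur in a number of steps independent of $N$. The others show the limits of the theorems. In all of them, each automaton has two actions and is always activated.

*Example 1:* Let $N$ be odd, and start from uniform probabilities. Let $r=1$ if $\alpha$ agrees with an unknown $a^*\in A$ in most coordinates, and $r=0$ otherwise. Along the ODE, every automaton gives the same probability $x\ge1/2$ to its correct action, and

$$\dot x=\binom{N-1}{(N-1)/2}\big(x(1-x)\big)^{(N+1)/2}\ge\frac c{\sqrt N}\big(4x(1-x)\big)^N$$

for an absolute $c>0$. Put $\xi=\sqrt N(x-\frac12)$. The Chernoff bound gives

$$1-f(z)\le\big(4x(1-x)\big)^{N/2}\le e^{-2\xi^2}.$$

Hence $\dot\xi\ge c(1-f(z))^2$, and $f(z)$ reaches $1-\varepsilon$ by a time $T$ depending only on $\varepsilon$.

By Theorem 3, there is a $b$, also depending only on $\varepsilon$, such that with probability at least $1-\varepsilon$ we have $f(p(k))\ge1-2\varepsilon$ for all $k\ge T/b$. Yet by time $T$ each coordinate of the ODE has moved only $O(TN^{-1/2})$. For large $N$ this is far less than a single update of the algorithm.

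*Example 2:* Let $r\equiv1$, and start from uniform probabilities. The ODE is at rest, while

$$E\big(p_{11}(k)-\tfrac12\big)^2=\tfrac14\big(1-(1-b^2)^k\big).$$

At $k=\lfloor T/b\rfloor$ this is asymptotic to $Tb/4$ as $b\to0$. So the order $\sqrt b$ in Theorem 1 is optimal.

The automata here are independent. Each chooses its first action $K$ times in succession with probability at least $2^{-K}$. Suppose $b\log N\ge c$ for a fixed $c\in(0,T]$, and take $K=\lfloor c/b\rfloor$. Then $N2^{-K}\to\infty$ as $b\to0$. With probability tending to one, some action probability differs from the ODE by $\frac12(1-(1-b)^K)$, which tends to $\frac12(1-e^{-c})$.

Thus, for fixed $T$ and $b\to0$, the error in Theorem 2 tends to zero uniformly over networks of $N=N(b)$ automata if and only if $b\log N\to0$.

*Example 3:* Take one automaton with $r=\mathbf 1\{\alpha_1=1\}$ and $p_{11}(0)=e^{-T}$. The ODE is logistic, and $z_{11}(T)\ge1/2$. The probability that the algorithm moves at all by time $T$ is at most $Te^{-T}/b$. This tends to zero when $T=(1+\varepsilon)\log(1/b)$.

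So no uniform approximation extends to that time. In particular, $e^{5T}$ in Theorem 1 cannot be replaced by $e^{cT}$ with $c<1/2$.

*Example 4:* Suppose, contrary to our model, that automaton $i$ receives its own signal $r_i=\mathbf 1\{\alpha_i=\alpha_1\}$. At the uniform state the mean drift vanishes, so the associated ODE is at rest. Let $N$ be odd, and let $h$ indicate that most automata choose action $1$. Then $h(z(t))=1/2$.

Given $\alpha_1(0)=1$, the next actions of automata $2,\dots,N$ are independent, and each equals $1$ with probability $\frac12+\frac b4$. Hence $E[h(p(1))\mid\alpha_1(0)=1]\to1$ as $N\to\infty$, for every fixed $b$. With separate signals, the conclusion of Theorem 1 fails after one step.

## V. Conclusion

For feedforward networks of $L_{R-I}$ automata with a common learning parameter and a shared signal in $[0,1]$, the ODE predicts each bounded performance measure with an accuracy that is independent of the network. The learning parameter need not decrease as automata, actions or levels are added. To follow every automaton at once over a fixed time, it is enough that $b\log 2N$ be small.

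The bounds are in mean square, and they concern agreement with the ODE rather than optimality of its limit. The best exponential rate in Theorem 1 lies between $1/2$ and $5$, and we have not determined it.

## Appendix

*Proof of Lemma 3:* Fix an array $v$ with entries in $[0,1]$, and put $\Psi(\cdot)=|\partial h(\cdot)-v|_{(\cdot)}^2$ as in Lemma 4. Let $g$ be the $q$-centered version of $\partial h(q)-v$. Define

$$\eta=q'-q,\qquad\Delta_{ij}=h^{ij}(q')-h^{ij}(q),\qquad\mu_{ij}=q_{ij}+w_{ij}\mathbf 1\{\alpha_i=j\}.$$

Unmarked sums below run over all pairs $(i,j)$, with the indices suppressed. From (8),

$$|\eta_{ij}|\le\sigma\mu_{ij},\qquad\sum_j|\eta_{ij}|\le2\sigma,\qquad q'_{ij}\le2\mu_{ij},\qquad E\sum\mu g^2=2\Psi(q).\tag{14}$$

We have $E[\mu_{ij}\Delta_{ij}^2]=q_{ij}E\Delta_{ij}^2+q_{ij}E[\Delta_{ij}^2\mid\alpha_i=j]$. Apply Lemma 2 to $h^{ij}$, in both its unconditional and conditional forms. Minkowski's inequality and (6) then give

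$$E\sum\mu\Delta^2\le2\Big(\sum_{d\ge1}\sigma^d\sqrt{(d+1)/4}\Big)^2\le C\sigma^2 .\tag{15}$$

The terms with $d=1$ have mean zero, so the same argument gives

$$\sum q\,(E\Delta)^2\le C\sigma^4 .\tag{16}$$

The array $\partial h(q')-v$ differs from $g+\Delta$ by a constant in each row. Expanding the variances gives $\Psi(q')-\Psi(q)=Y+Z$, where

$$Y=\sum\eta g^2+2\sum qg\Delta,$$

$$Z=2\sum\eta g\Delta+\sum q'\Delta^2-\sum_i\Big(\sum_j\eta_{ij}g_{ij}+\sum_jq'_{ij}\Delta_{ij}\Big)^2 .$$

By (14) and the Cauchy–Schwarz inequality,

$$2\Big|\sum\eta g\Delta\Big|\le\sigma^2\sum\mu g^2+\sum\mu\Delta^2,$$

$$\Big(\sum_j\eta_{ij}g_{ij}\Big)^2\le2\sigma^2\sum_j\mu_{ij}g_{ij}^2,\qquad\Big(\sum_jq'_{ij}\Delta_{ij}\Big)^2\le2\sum_j\mu_{ij}\Delta_{ij}^2 .$$

Together with (14) and (15), these imply $E|Z|\le C\sigma^2(1+\Psi(q))$.

The sum $\sum\eta g^2$ is the increment of the additive function $a\mapsto\sum_ig_{ia_i}^2$. This function has $W_1\le\sum qg^4\le4\Psi(q)$ and no higher terms. By Lemma 2, the sum has mean zero and second moment at most $4\sigma^2\Psi(q)$. Applying Cauchy–Schwarz to $\sum qg\Delta$ and using (15) and (16), we obtain

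$$|EY|\le C\sigma^2\sqrt{\Psi(q)},\qquad EY^2\le C\sigma^2\Psi(q).$$

In particular,

$$|E\Psi(q')-\Psi(q)|\le C\sigma^2(1+\Psi(q)).\tag{17}$$

We now treat the four terms of (9) in order.

1) By Lemma 2, the increment of $h$ has absolute mean and second moment at most $C\sigma^2$. Since $|h(q)-h(y)|\le1$, the first term increases by at most $C\sigma^2$ in expectation.

2) Take $v=0$, so that $\Psi=W_1(h,\cdot)\le1/4$. The increment $X=Y+Z$ satisfies $|X|\le1$. Hence $X^2=XY+XZ\le\frac12X^2+\frac12Y^2+|Z|$, and so $EX^2\le C\sigma^2$. By (17), $|EX|\le C\sigma^2$. The second term therefore also increases by at most $C\sigma^2$ in expectation.

3) The third term is covered by (17) with $v=\partial h(y)$, for which $\Psi(q)\le R(q)^2$.

4) Apply Lemma 2 to each function $a\mapsto\partial_{ia_i}h(y)$. The increments of the $c_i$ have mean zero, and their second moments sum to at most $\sigma^2|\partial h(y)|_q^2\le\sigma^2(R(q)+\frac12)^2$.

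Adding the four bounds proves the lemma. □

*Proof of (11):* Condition on $\mathcal F_k$. Use the notation of Definition 1 with $p=p(k)$, $q=q(k)$ and $q'=q'(k+1)$. Fix an automaton $i$ and suppress its index. Put $a=\alpha_i$ and $\theta=br\chi_i\le b$. Then

$$q'_j=(1-\theta w_a-b\gamma_j)q_j+\theta w_a\mathbf 1\{j=a\}.$$

The corresponding row of $q(k+1)$ is proportional to

$$e^{-b\gamma_j}w_jp_j(k+1)=e^{-b\gamma_j}\big[(1-\theta)q_j+\theta w_a\mathbf 1\{j=a\}\big].$$

It is therefore also proportional to

$$\tilde q_j=e^{-b\gamma_j}(1-\theta w_a)q_j+\theta w_ae^{-b\gamma_a}\Big(1-\frac{\theta(w_a-1)}{1-\theta}\Big)\mathbf 1\{j=a\}.$$

The coefficients of $q_j$ in $\tilde q_j$ and $q_j'$ differ by $(1-\theta w_a)(e^{-b\gamma_j}-1+b\gamma_j)+b\theta w_a\gamma_j$. Since $|\gamma_j|\le1$ and $bM\le1/8$,

$$|\tilde q_j-q'_j|\le Cb^2M|\gamma_j|q_j+Cb\,\theta w_a\big(|\gamma_a|+|w_a-1|\big)\mathbf 1\{j=a\}.$$

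Using $q'_j\ge\frac34q_j$ and $q'_a\ge\theta w_a$, we get

$$\sum_j\frac{(\tilde q_j-q'_j)^2}{q'_j}\le Cb^4M^2\sum_jq_j\gamma_j^2+Cb^3w_a\big(\gamma_a^2+(w_a-1)^2\big).$$

Average over $a$ using $p_aw_a=q_a$, and sum over $i$. Part 3 of Lemma 4 and the bound $|\gamma|_q^2\le M$ give

$$E\big[\rho(q(k+1),q')^2\mid\mathcal F_k\big]\le Cb^3\Big(M^3+\sum_{i,j}q_{ij}(w_{ij}-1)^2\Big).\tag{18}$$

The row $w_i$ has mean $1$ under $p_i$, is proportional to $(e^{\phi_{ij}(k)})_j$, and is bounded by $M$. Thus $|w_{ij}-w_{ij'}|\le M|\phi_{ij}(k)-\phi_{ij'}(k)|$, and

$$\sum_{i,j}q_{ij}(w_{ij}-1)^2\le M|w|_p^2\le M^3|\phi(k)|_{p(k)}^2 .$$

By (3), (4) and (10), both $|\partial f(z(t))|_{p(k)}$ and $|\partial f(p(l))|_{p(k)}$ have norm at most $\sqrt M/2$, for $t\le T$ and $l<k$. Hence $E|\phi(k)|_{p(k)}^2\le T^2M$. The expectation of (18) is therefore at most $Cb^3(1+T)^2M^4$, which is (11). □
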